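Claude

*Autonomous unpublished manuscript*

UDC 517.982:514.172

MATHEMATICS

# THE STRUCTURE OF CLOSED PSEUDOCONVEX SETS AND ITS STABILITY IN EUCLIDEAN SPACE

Let $\Omega$ be a nonempty closed subset of a real Banach space $X$, and let $K$ be its closed convex hull. For $x\in\Omega$ the cone of admissible directions $M_x(\Omega)$ consists of all limits of sequences $(x_j-x)/\alpha_j$ with $x_j\in\Omega$, $\alpha_j\downarrow0$. A functional $h\in X^*$ is a *normal* at $x$ if $h(M_x(\Omega))\le0$. The set of these functionals is denoted by $N_x(\Omega)$. We call the number

$$\varepsilon(\Omega)=\sup_{x\in\Omega}\ \sup_{h\in N_x(\Omega),\ \|h\|\le1}\ \min\{\sup h(\Omega-x),\ \sup h(x-\Omega)\}$$

the *defect* of $\Omega$. If a Fréchet differentiable functional $f$ has a local minimum on $\Omega$ at $x$, then $x$ minimizes or maximizes $f'(x)$ on $\Omega$ with an error of at most $\varepsilon(\Omega)\|f'(x)\|$.

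The sets of defect zero are exactly the *pseudoconvex* sets of Rubinov [1]. His definition also prescribes the sign of $h(\Omega-x)$ when $h$ does not vanish on $M_x(\Omega)$, but in that case only one sign is possible.

We list three kinds of pseudoconvex sets.

1. Convex sets. Here $\Omega-x\subset M_x(\Omega)$.

2. *Convex surfaces*, that is, nonempty boundaries $\partial L$ of closed convex sets $L$ with nonempty interior. Interior and boundary are taken in the closed affine hull of $L$. Indeed, let $h$ take both signs on $\partial L-x$. Choose an interior point $o$ with $h(o-x)=0$, and $v\in L-x$ with $h(v)>0$. The surface contains a curve $x+tv+f(t)(o-x)$, where $f$ is finite and convex near $0$ and $f(0)=0$. Its right tangent shows that $h$ is not a normal.

3. The set $\{\|x\|\ge1\}$ in $\ell_1(\Gamma)$, with $\Gamma$ uncountable. Every $x$ has a zero coordinate $\gamma$, and the directions $u\pm\|u\|e_\gamma$ are admissible for all $u$. Thus there are no nonzero normals.

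The first two examples are those of [1]. We ask whether there are any others in the usual spaces, and whether a set of small defect must be close to one of these two.

**Theorem 1.** *Suppose that the closed linear span of the closed set $\Omega$ is an Asplund space or has an equivalent Gâteaux differentiable norm. Then $\Omega$ is pseudoconvex if and only if it is convex or is a convex surface bounding $K$.*

The hypothesis holds if $X$ is separable or reflexive. It also holds in any $X$ if $\Omega$ is weakly compact, since weakly compactly generated spaces have Gâteaux differentiable renormings (see [2]).

For compact connected smooth submanifolds of $\mathbb R^n$, Theorem 1 follows from the theorem of Chern and Lashof [3]. Smooth hypersurfaces of Hilbert space were treated, under curvature assumptions, by Jonker [4]. The one-sided condition $h(\Omega-x)\le0$ belongs to the known convexity criteria based on monotonicity of normals (see [5]). Theorem 1 assumes no manifold structure, no interior points and no consistent choice of side.

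For a subset of a Euclidean or Hilbert space, let $\Delta(\Omega)$ be the infimum of its Hausdorff distances to closed convex sets and convex surfaces. Below, $C$ denotes absolute constants.

**Theorem 2.** *Every nonempty closed set $\Omega\subset\mathbb R^n$ satisfies*
$$\Delta(\Omega)\le C\sqrt n\,\varepsilon(\Omega).$$

**Theorem 2′.** *For all sufficiently large $n$ there is a compact set $\Omega\subset\mathbb R^n$, of diameter at most $8\sqrt n$, with $\varepsilon(\Omega)\le C/\sqrt n$ and $\Delta(\Omega)\ge1/20$.*

When the diameter is fixed, the dependence on the dimension is much weaker, but it does not disappear.

**Theorem 3.** *Every nonempty compact set $\Omega\subset\mathbb R^n$ of diameter $D$ satisfies*
$$\Delta(\Omega)\le C\sqrt{D\,\varepsilon(\Omega)\ln 2n}.$$

**Theorem 3′.** *For all sufficiently large $n$ there is a compact subset $\Omega$ of the unit sphere of $\mathbb R^n$ with $\varepsilon(\Omega)\le C/\ln n$ and $\Delta(\Omega)\ge1/8$. Both inequalities persist in any Hilbert space containing $\mathbb R^n$.*

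Thus the orders $\sqrt n$ and $\ln 2n$ are sharp. Theorem 2′ also excludes every estimate $\Delta\le C\varepsilon^aD^{1-a}(\ln2n)^b$ with $1/2<a\le1$. In infinite-dimensional Hilbert space the classification holds but has no modulus of stability, even for compact subsets of the unit sphere.

This instability comes from the freedom to choose a side. If $\sup h(\Omega-x)\le\varepsilon$ for all unit normals of $\Omega\subset\mathbb R^n$, then taking nearest points shows that $K$ lies within $\varepsilon$ of $\Omega$, whatever $n$ is. Distances to convex hulls for a different defect, measured on chords, are studied in [6]. Our proofs borrow the logarithmic approximation of almost linear maps and the coordinatewise spiral from Kalton [7], and the Euclidean subspaces of $\ell_1^n$ from Kashin [8].

**Proof of Theorem 1.** Sufficiency was checked above. Let $\Omega$ be pseudoconvex and nonconvex, and fix $p\in\operatorname{conv}\Omega\setminus\Omega$. The hypotheses pass to closed subspaces. By translation and the Hahn–Banach theorem we may therefore assume that $0\in\Omega$ and that $X_0=\operatorname{span}\Omega$ is dense in $X$.

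Let $E\ni p$ be a subspace spanned by finitely many points of $\Omega$, and put $S=K\cap E$. We first show that $\Omega\cap E$ is the boundary of $S$ in $E$.

Write $X=E\oplus Z$ and pass to the norm $(|e|^2+\|z\|^2)^{1/2}$, where $|\cdot|$ is Euclidean. This preserves Gâteaux differentiability. Let $\rho$ be the distance to $\Omega$. For each $q\in E\setminus\Omega$ there are $x_j\in\Omega$ and $h_j\in N_{x_j}(\Omega)$ with

$$\|q-x_j\|\to\rho(q),\qquad\|h_j\|\to1,\qquad h_j(q-x_j)\to\rho(q).\tag1$$

In the Gâteaux case, the smooth variational principle [2] gives a Lipschitz, Gâteaux differentiable $g$, with $\sup|g|$ and $\sup\|g'\|$ arbitrarily small, such that $\|q-\cdot\|+g$ attains its minimum on $\Omega$. Since this sum is Lipschitz, the negative of its derivative at the minimum point is a normal. This gives (1).

In the Asplund case we use Fabian's rule [9]: if a convex Lipschitz function $\varphi$ attains its minimum on $\Omega$ at $x_0$, then for every $\delta>0$ there are $x\in\Omega$ and $x'\in X$ within $\delta$ of $x_0$, and $h\in N_x(\Omega)$ within $\delta$ of $-\partial\varphi(x')$. By Ekeland's principle, the rule applies to $\varphi=\|q-\cdot\|+\delta\|\cdot-x_0\|$ for some $x_0$ with $\|q-x_0\|<\rho(q)+\delta$. This again gives (1).

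Write $q-x_j=e_j+z_j$ and $h_j=(a_j,b_j)\in E\times Z^*$. Pass to a subsequence on which the sign of $h_j(\Omega-x_j)$ is fixed and the vectors $(e_j,\|z_j\|)$, $(a_j,\|b_j\|)$ converge. Their limits have lengths $\rho(q)$ and $1$, and scalar product at least $\rho(q)$. Hence $e_j\to\rho(q)a$, where $a=\lim a_j$, and
$$\rho(q+v)^2\le\rho(q)^2+2\rho(q)\,a\cdot v+|v|^2\qquad(v\in E).$$
The affine function $\ell(y)=\lim h_j(y-x_j)$ on $E$ is therefore 1-Lipschitz and satisfies

$$\ell(q)=\rho(q),\qquad\rho(y)\le\ell(y)+\frac{|y-q|^2}{2\rho(q)}\quad(y\in E).\tag2$$

According to the sign of $h_j(\Omega-x_j)$, it also has one of the properties

$$(+)\quad\ell\ge0\text{ on }S;\qquad\qquad(-)\quad\ell\le0\text{ on }S\ \text{ and }\ \ell\le\rho\text{ on }E.$$

The last inequality follows from $h_j(y-x_j)\le h_j(y-x)$, $x\in\Omega$.

Let $U_\pm$ be the set of $q\in E\setminus\Omega$ for which some 1-Lipschitz affine function satisfies (2) and $(\pm)$. These two sets cover $E\setminus\Omega$ and, by compactness, are closed in it. They are disjoint. Indeed, functions $\ell_\pm$ at the same $q$ would satisfy $\ell_-\le\ell_++O(|y-q|^2)$ and so would coincide. They would then vanish on $S$, hence on $E$, although $\rho(q)>0$. Thus $U_+$ is open and closed in $E\setminus\Omega$. Clearly $S\setminus\Omega\subset U_+$.

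Take $q\in U_+$ and $y\in S$, and put $q_t=y+t(q-y)$. For almost every $t>0$ with $q_t\in U_+$, (2) shows that the derivative of $\rho(q_t)/t$ equals $-\ell(y)/t^2\le0$, where $\ell$ is the function at $q_t$. So, as $t$ decreases from $1$, we have $\rho(q_t)\ge t\rho(q)$ as long as $q_t$ stays in $U_+$. It follows that

$$q_t\in U_+\qquad(0<t\le1).\tag3$$

Taking $q=p$, we obtain $\operatorname{int}S\subset U_+$, so $\Omega\cap E\subset\partial S$.

Suppose that this inclusion is strict. Then $U_+$ meets $\partial S$ and hence contains a component $W$ of $E\setminus S$. Either $E\setminus S$ is connected, or $S$ is a slab between two parallel hyperplanes. In both cases (3) gives $\partial W\subset U_+$. So $\Omega\cap E$ lies in $\partial S\setminus\partial W$, which is empty or a hyperplane. This is impossible, since $\Omega\cap E$ affinely spans $E$. Hence $\Omega\cap E=\partial S$.

Now fix an open ball $O\subset X$ centered at $p$ and disjoint from $\Omega$. For each of our subspaces $E$, the connected set $O\cap E$ meets $S$ and misses $\partial S$, so it lies in $K$. These subspaces exhaust $X_0$. Therefore $O\subset K$ and $\Omega=\partial K\cap X_0$. The last set is dense in $\partial K$, by continuity of the Minkowski functional of $K-p$. Since $\Omega$ is closed, $\Omega=\partial K$. ∎

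We turn to Theorems 2 and 3. By Theorem 1 and scaling, it suffices to treat $\varepsilon(\Omega)=1$. Let $d$ and $d_K$ be the distances to $\Omega$ and $K$, and let $B$ be the closed unit ball.

If $x$ is a nearest point of $\Omega$ to $q\notin\Omega$, then $h=(q-x)/d(q)$ is a unit normal, and $\sup h\cdot(K-x)\ge d(q)-d_K(q)$. By the definition of the defect,

$$d(q)>d_K(q)+1\quad\Longrightarrow\quad h\cdot(y-x)\ge-1\ \text{ for all }y\in K.\tag4$$

**Lemma 1.** *Let $y,z\in K$.*

*a) For $0<t\le1$ we have $d(y+t(z-y))\ge t\,d(z)-2$.*

*b) If $d(z)>1$ and $g$ is a unit normal to $K$ at $z$, then*
$$0\le g\cdot(z-y)\le3+2|z-y|/d(z).$$

**Proof.** a) Put $z_t=y+t(z-y)$ and $f(t)=(\max\{d(z_t),1\}+1)/t$. Almost everywhere on $\{d(z_t)\le1\}$ we have $f'<0$. Almost everywhere on the complement, (4) with $q=z_t$ gives $t^2f'(t)=-h\cdot(y-x)-1\le0$. Hence $f(t)\ge f(1)\ge d(z)$.

b) The function $d(z+tg)-t$ exceeds $1$ at $t=0$. It tends to $0$ as $t\to\infty$, because $\sup g\cdot(\Omega-z)=0$. Let $t$ be the first value at which it equals $1$. Passing to the limit from the left in (4), we find $x\in\Omega$ and a unit vector $h$ with
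$$z+tg-x=(t+1)h,\qquad h\cdot(y-x)\ge-1.$$
Since $g\cdot(z-x)\ge0$, we have $h\cdot g\ge t/(t+1)$. Consequently
$$d(z)^2\le|z-x|^2\le2t+1,\qquad|h-g|^2\le\frac2{t+1}\le\frac4{d(z)^2},\qquad h\cdot(z-x)\le2.$$
Thus $h\cdot(z-y)\le3$, and the assertion follows. ∎

Put $k=\lceil\log_2(n^2+1)\rceil$, so that $k\le3\sqrt n$ and $k\le3\ln2n$. The next lemma is essentially due to Kalton [7]. We include a proof.

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, with $F(tv)=tFv$ for all real $t$ and $|F(u+v)-Fu-Fv|\le\beta(|u|+|v|)$. Then some linear map $T$ satisfies $|Fv-Tv|\le\sqrt2\,\beta k|v|$ for all $v$.*

**Proof.** Let $T$ minimize $\max_{|v|=1}|Fv-Tv|^2$, and let $\mu$ be the minimum. At $T$, zero is a convex combination of the gradients of the active functions, and by Carathéodory's theorem $n^2+1$ of them suffice. Absorbing the weights, we obtain vectors $v_1,\dots,v_{2^k}$ with $\sum|v_i|^2=1$ and $\sum|Fv_i-T'v_i|^2\ge\mu$ for every linear $T'$.

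Let $G=\sum\xi_iv_i$ and $H=\sum\xi_iFv_i$, where the $\xi_i$ are independent standard Gaussian variables. For such sums with $2^j$ terms,
$$\|FG-H\|_{L_2}\le\sqrt2\,\beta j\,\|G\|_{L_2}.$$
This follows by induction on $j$. The errors of the two halves are independent and symmetric, so their squared norms add. Joining the halves contributes at most $\sqrt2\,\beta\|G\|_{L_2}$.

The pair $(G,H)$ is centered Gaussian, so $\mathbf E(H\mid G)=T'G$ with $T'$ linear. Conditional expectation minimizes the mean square error. Hence
$$\mu\le\mathbf E|H-T'G|^2\le\mathbf E|H-FG|^2\le2\beta^2k^2.\qquad∎$$

Fix $r\ge3000k$ and put $\eta=360k/r<1/8$. We call a point $z\in K$ *deep* if $d(z)\ge3r$. Near a deep point, $K$ is close to an affine subspace.

**Lemma 3.** *For every deep $z$ there is an orthogonal projection $Q_z$ such that, for $|v|\le r$,*

$$|Q_zv|-\eta r\le d_K(z+v)\le|Q_zv|+\eta|v|,\tag5$$

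$$|Q_zv|\le5+\eta|v|\quad\text{if }z+v\in K.\tag6$$

**Proof.** Take $z=0$ and put $K_r=K\cap rB$, $\gamma=5/r$. Define the seminorms
$$\sigma(v)=\sup_g|g\cdot v|,\qquad\tau(v)=r^{-1}\max_{y\in K_r}|y\cdot v|.$$
Here $g$ runs over the unit normals to $K$ at points of $K_r$, and $\sigma=0$ if there are none. Both seminorms are at most $|v|$. Since $d\ge2r$ on $K_r$, Lemma 1b gives $\sigma\le5$ on $K_r$. Equivalently, $\tau(g)\le\gamma$ for all these $g$.

Let $\pi$ be the metric projection onto $K$. For $|v|\le r$ we have $\pi v\in K_r$, and $v-\pi v$ is a normal to $K$ at $\pi v$ of length $d_K(v)\le r$. Hence $d_K(v)\le\sigma(v)$. Expanding $|v|^2=v\cdot\pi v+v\cdot(v-\pi v)$ for $|v|=r$, we also obtain

$$|v|\le\sigma(v)+\tau(v)\qquad(v\in\mathbb R^n).\tag7$$

Put $Fv=(\pi v-\pi(-v))/2$ for $|v|=r$, and extend $F$ homogeneously. Then $|Fv|\le|v|$, $|v-Fv|\le|v|$, and
$$\sigma(Fv)\le\gamma|v|,\qquad\tau(v-Fv)\le\gamma|v|,\qquad|Fv\cdot(u-Fu)|\le\gamma|u||v|.$$
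Both seminorms of $F(u+v)-Fu-Fv$ are therefore at most $2\gamma(|u|+|v|)$. By (7), Lemma 2 applies with $\beta=4\gamma$. It gives a linear $T$ with $|Fv-Tv|\le\lambda|v|$, where $\lambda=6\gamma k=\eta/12$.

The bound on the scalar product now yields $\|T-T^*T\|\le\gamma+2\lambda+\lambda^2\le4\lambda$. Every singular value $s$ of $T$ thus satisfies $|s-s^2|\le4\lambda$, so either $s>1/2$ or $s\le8\lambda$. Let $Q=Q_z$ be the orthogonal projection whose kernel is spanned by the left singular vectors with $s>1/2$. Then $\|QT\|\le8\lambda$.

Each $w\in\ker Q$ equals $Tv$ with $|v|\le2|w|$, so $\sigma(w)\le2(\gamma+\lambda)|w|\le\eta|w|$. For $y\in K_r$, (7) gives $|y-Fy|\le3\gamma r$, whence $|Qy|\le(3\gamma+9\lambda)r\le\eta r$. Together these estimates give
$$|Qv|-\eta r\le d_K(v)\le\sigma(v)\le|Qv|+\eta|v|\qquad(|v|\le r).$$
This proves (5). By homogeneity it also gives $|Qv|\le\sigma(v)+\eta|v|$, which proves (6). ∎

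**Proof of Theorems 2 and 3.** If $d<7r$ on $K$, then $\Delta(\Omega)\le7r$. Otherwise fix $p\in K$ with $d(p)\ge7r$. Put $Q=Q_p$, $P=I-Q$, $E=\ker Q$ and $Y=E^\perp$.

Let $y\in K$ and $z=(p+y)/2$. By Lemma 1a, all points of $[p,z]$ are deep. If two deep points $z',z''$ are within $\eta r$ of each other, then (5) gives $\big||Q_{z'}v|-|Q_{z''}v|\big|\le3\eta|v|$ for all $v$, so the two projections have equal rank. Hence $Q_z$ and $Q$ have equal rank.

For $v\in E$ with $|v|=r$, (5) and the convexity of $d_K$ give
$$\tfrac12|Q_zv|-\eta r\le d_K(z+v/2)\le\tfrac12d_K(p+v)\le\tfrac12\eta r.$$
As the ranks are equal, it follows that

$$\|Q_z-Q\|=\|Q_zP\|\le3\eta.\tag8$$

We establish three properties of the projection $P$. Boundaries of subsets of $E$ are taken in $E$.

a) *The fibers of $P$ in $K$ have diameter at most $20$.* Let $y'\in K$, $y'-y\in Y$, and let $v\in[0,(y'-y)/2]$, $|v|\le r$. Then $z+v\in K$, and (6), (8) give $(1-4\eta)|v|\le5$. So $|v|\le10$, and therefore $|y'-y|\le20$.

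In particular, $K$ contains no ray parallel to $Y$. Thus $P$ is proper on $K$, and $PK$ and $P\Omega$ are closed. Also $Pp\notin P\Omega$, since $d(p)>20$. By (5) and comparison of support functions, $PK$ contains the ball of $E$ with center $Pp$ and radius $(1-\eta)r$.

b) *If $y\in K$ and $Py\in\partial PK$, then $d(y)<7r$.* There is a unit normal $g\in E$ to $K$ at $y$. If $d(y)\ge7r$, then (8) also holds with $p$ and $y$ interchanged, so $\|Q_y-Q\|\le6\eta$. By (5), $r=d_K(y+rg)\le7\eta r<r$, a contradiction.

c) *Every point of $P\Omega$ is within $1$ of $\partial PK$.* Let $W$ be the set of points of $E$ at distance greater than $1$ from $E\setminus PK$ (all of $E$ if $PK=E$). It is open and convex, and contains $Pp\notin P\Omega$. If $W$ meets $P\Omega$, it contains a boundary point of $P\Omega$. Then some nearby $w\in E\setminus P\Omega$ has a nearest point $Px\in W$ in $P\Omega$, with $x\in\Omega$. The vector $h=(w-Px)/|w-Px|$ is a normal to $\Omega$ at $x$, since $x$ minimizes $|w-P\,\cdot\,|^2$ on $\Omega$. But both $\sup h\cdot(K-x)$ and $\sup h\cdot(x-K)$ exceed $1$, contrary to $\varepsilon(\Omega)=1$.

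Suppose now that $A:E\to Y$ is affine and 1-Lipschitz, and that $|Qy-APy|\le\theta$ on $K$. The set $\Sigma=\{w+Aw:w\in\partial PK\}$ is a convex surface. By b), it lies within $7r+\theta$ of $\Omega$. By c), $\Omega$ lies within $2+\theta$ of $\Sigma$. Hence

$$\Delta(\Omega)\le7r+\theta.\tag9$$

For Theorem 2 take $r=9000\sqrt n$. For each vector $e$ of an orthonormal basis of $Y$, let $f_-(w)$ and $f_+(w)$ be the minimum and maximum of $e\cdot y$ on the fiber over $w\in PK$. By a), the concave function $f_+-10$ lies below the convex function $f_-+10$. By separation, an affine function lies between them on $\operatorname{int}PK$. Take these affine functions as the coordinates of $A$. Points over $\operatorname{int}PK$ are dense in $K$, so we may take $\theta=10\sqrt n$.

Let $A_0$ be the linear part of $A$. For $v\in E$ with $|v|=r$, the point $p+v$ is within $\eta r$ of $K$. Therefore $|A_0v|\le\eta r+2\theta+\|A_0\|\eta r$, which gives $\|A_0\|\le1$. Now (9) proves Theorem 2.

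For Theorem 3, if $D\le k$, then $\Delta(\Omega)\le D\le\sqrt{Dk}$. Otherwise take $r=3000\sqrt{Dk}$. If the point $p$ exists, then $D\ge r$. Applying (5) to $v=r(y-p)/D$ gives $|Q(y-p)|\le\eta D\le\sqrt{Dk}$ for all $y\in K$. So (9) holds with $A\equiv Qp$ and $\theta=\sqrt{Dk}$. ∎

The examples rest on two further lemmas. We drop the normalization $\varepsilon(\Omega)=1$.

**Lemma 4.** *Let $\psi$ be a seminorm and $\varphi$ a norm on $\mathbb R^n$, both continuously differentiable where they are positive, and let $\Omega=\{\psi=1,\ \varphi\le4\}$ be nonempty. Let $t>0$. Suppose that for each $x\in\Omega$ with $\varphi(x)=4$ there is $y$ with*
$$|y|\le t,\qquad\psi'(x)\cdot y=0,\qquad\varphi'(x)\cdot y\ge1.$$
*Then $\varepsilon(\Omega)\le8t$.*

**Proof.** The gradients of the active constraints are independent. So a unit normal at $x$ has the form $h=\lambda\psi'(x)+\mu\varphi'(x)$, where $\mu\ge0$, and $\mu=0$ if $\varphi(x)<4$. If $\varphi(x)=4$, then $\mu\le h\cdot y\le t$. On $\Omega-x$ the first term of $h$ has constant sign, and the second has modulus at most $8t$. ∎

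**Lemma 5.** *Let $\Omega=-\Omega$ be a compact set in a Euclidean or Hilbert space, with $|x|\ge1$ on $\Omega$. If $\Delta(\Omega)<s\le1/4$, then some closed linear subspace $V$ satisfies*
$$K\subset V+2sB,\qquad V\cap\tfrac12B\subset K+2sB.$$

**Proof.** Let $\Sigma$ be a closed convex set or convex surface at distance less than $s$ from $\Omega$. Its closed convex hull $L$ is at distance less than $s$ from $K$. Since $0\in K$, there is $a\in L$ with $|a|<s$. The distance from $a$ to $\Sigma$ exceeds $1/2$. Hence $\Sigma$ is nonconvex, and it is the boundary of $L$ in the closed affine hull $a+V$ of $L$. Therefore $a+(V\cap\frac12B)\subset L\subset a+V$, and both inclusions follow. ∎

**Proof of Theorem 2′.** By Kashin's theorem [8], there are an absolute constant $\kappa>0$ and a subspace $Y\subset\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|y\|_1\ge2\kappa\sqrt n\,|y|$. Let $Q$ be the orthogonal projection onto $Y$, and put $P=I-Q$, $J=\sqrt nP+Q$. Choose $\alpha\in(1,2)$ with $\|\cdot\|_\alpha\ge\frac12\|\cdot\|_1$. Define
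$$\varphi(x)=\|J^{-1}x\|_\alpha,\qquad\psi(x)=\min_{y\in Y}\varphi(x-y),\qquad\Omega=\{\psi=1,\ \varphi\le4\}.$$
Where the convex function $\psi$ is positive, it is touched from above by a differentiable function. So it is continuously differentiable there. We have
$$\psi(x)\le\varphi(Px)\le|x|\le\sqrt n\,\varphi(x),\qquad\varphi(y)\ge\kappa\sqrt n\,|y|\quad(y\in Y).$$
In particular $1\le|x|\le4\sqrt n$ on $\Omega$.

Put $t=5/(\kappa\sqrt n)$. Given $x\in\Omega$ with $\varphi(x)=4$, choose $y\in Y$ with $\varphi(x-y)=1$. Then $\varphi(y)\le5$, so $|y|\le t$. Also $\psi'(x)\cdot y=0$ and $\varphi'(x)\cdot y\ge3$. Lemma 4 gives $\varepsilon(\Omega)\le8t$.

Next, $K$ contains every $x$ with $\varphi(x)\le1$. Indeed, choose $u$ with $\varphi(u)=\psi(u)=1$ and $x-\psi(x)u\in Y$. Then $x$ lies between the two points $x+(\pm1-\psi(x))u$ of $\Omega$. In particular, $Je_j\in K$ for the standard basis vectors $e_j$.

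Suppose that $\Delta(\Omega)<1/20$, and take $V$ from Lemma 5 with $s=1/20$. For $x\in K\cap B$ we have $\varphi(Qx)\le5$, so $|Qx|\le t$. Hence, for large $n$, every $v\in V$ with $|v|=1/2$ satisfies $|Qv|\le1/10+t\le1/4$. Thus $|Qv|\le|Pv|$ on $V$. There is consequently a linear map $A:Y^\perp\to Y$, with $\|A\|\le1$, such that $\Pi=Q-AP$ vanishes on $V$.

Since $\|\Pi\|\le2$, we have $|\Pi x|\le1/5$ on $K$. But $\Pi J$ is a projection onto $Y$, and therefore
$$\lfloor n/2\rfloor=\operatorname{tr}\Pi J\le\sum_j|\Pi Je_j|\le n/5,$$
which is false. ∎

**Proof of Theorem 3′.** Let $m=\lfloor n/2\rfloor$ be so large that $\delta=\pi/\ln m\le1/240$. We work in $\mathbb C^m$ with its real scalar product. Enlarging the ambient Hilbert space does not change the defect, and Lemma 5 remains available there.

Following [7], put $U(z)=(z_j|z_j|^{i\delta})_{j\le m}$, leaving zero coordinates fixed. This map preserves norms, and its inverse is obtained by changing the sign of $\delta$. Differentiation shows that both maps are $(1+\delta)$-Lipschitz. By polarization,

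$$|Uz\cdot Uw-z\cdot w|\le6\delta\qquad(z,w\in B).\tag{10}$$

Put
$$\sigma(v)=\max\{|v\cdot U(i\zeta)|:\zeta\in\mathbb R^m,\ |\zeta|\le1\},\qquad\varphi_0(v)=\max\{|v|,\ \sigma(v)/(6\delta)\}.$$
Choose a smooth norm $\varphi$ with $\varphi_0\le\varphi\le2\varphi_0$, and let $\Omega=\{|x|=1,\ \varphi(x)\le4\}$. Then $\sigma\le24\delta$ on $K$. By (10), $\varphi(U\xi)\le2$ for all $\xi\in\mathbb R^m\cap B$.

Let $x\in\Omega$ and $\varphi(x)=4$. Write $x=U(\xi+i\zeta)$ with $\xi,\zeta\in\mathbb R^m$. By (10), $|\zeta|\le\sigma(x)+6\delta\le30\delta$. So $b=x-U\xi$ satisfies $|b|\le60\delta$ and $\varphi'(x)\cdot b\ge2$. The vector $y=b-(x\cdot b)x$ is orthogonal to $x$, has length at most $60\delta$, and satisfies $\varphi'(x)\cdot y\ge2-240\delta\ge1$. Lemma 4 gives $\varepsilon(\Omega)\le480\delta$.

Suppose that $\Delta(\Omega)<1/8$. Take $V$ from Lemma 5 with $s=1/8$, and let $P$ be the orthogonal projection onto $V$. Since $U(ie_j)=ie_j$, we have $|x\cdot ie_j|\le24\delta$ on $K$. The second inclusion of the lemma gives
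$$|P(ie_j)|\le2(24\delta+1/4)\le0.7.$$
On the other hand, for every $\omega\in\{-1,1\}^m$ the set $\Omega$ contains
$$x_\omega=U(\omega/\sqrt m)=-i\omega/\sqrt m.$$
By the first inclusion, $|Px_\omega|^2\ge15/16$. Averaging over $\omega$, we obtain
$$\frac{15}{16}\le\frac1m\sum_j|P(ie_j)|^2\le0.49,$$
a contradiction. ∎

We end with a consequence for the equations studied in [1]. *In any Banach space, a weakly compact pseudoconvex set is convex or finite-dimensional.* Indeed, by Theorem 1 a nonconvex set of this kind is the boundary of a bounded convex set $K$ with nonempty relative interior. If $K$ were infinite-dimensional, every weak neighborhood of an interior point would contain a line through that point lying in the affine hull of $K$. This line meets $\partial K$, so $\partial K$ would not be weakly closed. Thus the only nonconvex sets to which the existence result of [1, Theorem 4] can apply are finite-dimensional convex surfaces.
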